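\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{H_{\rm d}}
\newcommand{\Sd}{S_{\rm d}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title{A Short Proof of the Discrete Hamilton--Jacobi Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the discrete Hamilton--Jacobi theorem of Ohsawa, Bloch, and Leok.
  We assume no more than the original proof does: differentiability of the data and, for the left discrete Hamiltonian, an invertible Jacobian of the induced map on configuration space.
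  The right and left assertions are one statement read in opposite directions of time, and both follow from the differential of a single function.
  No second derivative is computed.
  A free particle shows that the Jacobian hypothesis cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Discrete Hamiltonian Mechanics}
In discrete mechanics, each time step is specified by a generating function~\citep{MaWe2001}.
The Hamiltonian formulation of \citet{LaWe2006} offers two choices.
A {\em right} discrete Hamiltonian depends on the old position and the new momentum, and a {\em left} one depends on the old momentum and the new position.
Each has its own version of Hamilton's equations.

\subsection{The Hamilton--Jacobi Theorem in Discrete Time}
In continuous time, a solution $S$ of the Hamilton--Jacobi equation determines a dynamics on configuration space, and $dS$ lifts its trajectories to solutions of Hamilton's equations~\citep[Theorem~5.2.4]{AbMa1978}.
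Building on a difference equation of \citet{ElSc1996}, \citet[Theorem~4.1]{OhBlLe2011} proved the discrete counterpart for both kinds of discrete Hamiltonian.
Their proof treats the two kinds separately.
In each case it expands the derivative of the Hamilton--Jacobi equation and cancels the terms that contain the Hessian of $S$.

The theorem was recast in terms of projected flows by \citet[Theorem~4]{LeSa2017}, whose argument passes through the discrete Lagrangian and its Legendre transform and leaves the left version to a separate treatment.
There are also extensions to forced systems~\citep{LeLaLo2021} and to contact systems~\citep{EsSaZa2022}.
More recently, \citet{JiLeSaZh2026} formulated a discrete Hamilton--Jacobi theory through Morse families and Lagrangian relations, and \citet[Section~3]{Ya2026} discussed the equation as an invariance condition for Lagrangian graphs.

\subsection{Main Results}
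We prove both halves of the theorem of \citet{OhBlLe2011} by one argument (Theorem~\ref{thm:DHJ}).
We need no more differentiability than their proof uses, and we keep their Jacobian hypothesis in the left case.
The simplification has two sources.
First, exchanging the two ends of a time step turns the left problem into the right one, so there is only one case.
Second, if the two positions and the momentum in the Hamilton--Jacobi expression are treated as independent variables, then two of its three partial derivatives vanish by definition at the points of interest, and the vanishing of the third is the assertion to be proved.
The only tool is the chain rule.

The principle that one may ignore variables in which a function is stationary is classical.
It underlies the envelope theorem~\citep[see, e.g.,][]{MiSe2002} and the theory of generating families~\citep{Ho1971}.
The closest construction that we know is the composition family of \citet{JiLeSaZh2026}: in the right case, our function $E$ is that family, without auxiliary parameters, minus the next function $\Sd^{k+1}$.
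Subtracting the increment of $S$ from the action is the device of \citet{Ca1935}; see \citet[Section~1.2]{Ya2026} for its discrete form.
We claim none of these ideas.
Our contribution is the reduction of both halves of the theorem to the single identity~\eqref{eq:dE}.

\subsection{Outline of the Paper}
Section~\ref{sec:Equations} fixes the notation, and Section~\ref{sec:Theorem} contains the theorem and its entire proof.
The remaining material is supplementary.
Section~\ref{sec:Applications} reads Jacobi's solution off the same identity and examines the Jacobian hypothesis.
Appendix~\ref{sec:Regularity} shows that, for smooth data and dynamics given by a diffeomorphism, the differentiability of the implicitly defined map in the right case is automatic.

\section{Discrete Hamilton--Jacobi Equations}
\label{sec:Equations}
The definitions in this section are those of \citep{LaWe2006, OhBlLe2011}.
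We take $Q = \R^{n}$ and $T^{*}Q = \R^{n} \times \R^{n}$, and write $D_{i}$ for the derivative in the $i$-th argument.
On a manifold, expressions such as $p \cdot q$ are read in charts; the proof in Section~\ref{sec:Theorem} is local and applies there unchanged.

\subsection{The Right Equations}
The {\em right discrete Hamilton's equations} for a function $\Hd^{+}$ are
\begin{equation}
  \label{eq:RH}
  q_{k+1} = D_{2}\Hd^{+}(q_{k}, p_{k+1}),
  \qquad
  p_{k} = D_{1}\Hd^{+}(q_{k}, p_{k+1}).
\end{equation}
Given functions $\Sd^{0}, \dots, \Sd^{N}$ on $Q$, let $f^{+}_{k}: Q \to Q$, for $0 \le k < N$, be a solution of
\begin{equation}
  \label{eq:f+}
  f^{+}_{k}(q) = D_{2}\Hd^{+}\bigl(q, P^{+}_{k}(q)\bigr),
  \qquad\text{where}\quad
  P^{+}_{k}(q) \defeq D\Sd^{k+1}(f^{+}_{k}(q)).
\end{equation}
The {\em right discrete Hamilton--Jacobi equation} requires that, for all $q$ and all $0 \le k < N$,
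\begin{equation}
  \label{eq:RHJ}
  \Sd^{k+1}(f^{+}_{k}(q)) - \Sd^{k}(q) - P^{+}_{k}(q) \cdot f^{+}_{k}(q) + \Hd^{+}\bigl(q, P^{+}_{k}(q)\bigr) = 0.
\end{equation}

\subsection{The Left Equations}
The {\em left discrete Hamilton's equations} for a function $\Hd^{-}$ are
\begin{equation}
  \label{eq:LH}
  q_{k} = -D_{1}\Hd^{-}(p_{k}, q_{k+1}),
  \qquad
  p_{k+1} = -D_{2}\Hd^{-}(p_{k}, q_{k+1}).
\end{equation}
Here $f^{-}_{k}: Q \to Q$ is a solution of
\begin{equation}
  \label{eq:f-}
  q = -D_{1}\Hd^{-}\bigl(P^{-}_{k}(q), f^{-}_{k}(q)\bigr),
  \qquad\text{where}\quad
  P^{-}_{k}(q) \defeq D\Sd^{k}(q),
\end{equation}
and the {\em left discrete Hamilton--Jacobi equation} is
\begin{equation}
  \label{eq:LHJ}
  \Sd^{k+1}(f^{-}_{k}(q)) - \Sd^{k}(q) + P^{-}_{k}(q) \cdot q + \Hd^{-}\bigl(P^{-}_{k}(q), f^{-}_{k}(q)\bigr) = 0.
\end{equation}

\section{The Theorem and Its Proof}
\label{sec:Theorem}
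The statement in \citep{OhBlLe2011} leaves regularity implicit; its proof differentiates $\Hd^{\pm}$ and $f^{\pm}_{k}$ once and $\Sd^{k}$ twice.
The existence of those derivatives implies the differentiability assumptions below.

\begin{theorem}[Ohsawa--Bloch--Leok]
  \label{thm:DHJ}
  Fix a sign, and let $\Hd^{\pm}$ and $\Sd^{0}, \dots, \Sd^{N}$ be differentiable.
  Let $c_{0}, \dots, c_{N} \in Q$ and set $p_{k} \defeq D\Sd^{k}(c_{k})$.
  For $0 \le k < N$, assume that $c_{k+1} = f^{\pm}_{k}(c_{k})$ and that $f^{\pm}_{k}$ and $P^{\pm}_{k}$ are differentiable at $c_{k}$.
  \begin{enumerate}
  \item[(i)] In the right case, if Eq.~\eqref{eq:RHJ} holds, then $\{(c_{k}, p_{k})\}_{k=0}^{N}$ solves Eq.~\eqref{eq:RH}.
  \item[(ii)] In the left case, if Eq.~\eqref{eq:LHJ} holds and each $Df^{-}_{k}(c_{k})$ is invertible, then $\{(c_{k}, p_{k})\}_{k=0}^{N}$ solves Eq.~\eqref{eq:LH}.
  \end{enumerate}
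\end{theorem}

\begin{proof}
  For any differentiable $u$, $v$, and $H$, the function
  \begin{equation*}
    E(a, b, p) \defeq u(a) - v(b) + p \cdot b - H(a, p)
  \end{equation*}
  of three independent variables has the differential
  \begin{equation}
    \label{eq:dE}
    dE = \bigl[ Du(a) - D_{1}H(a, p) \bigr] \cdot da
    + \bigl[ p - Dv(b) \bigr] \cdot db
    + \bigl[ b - D_{2}H(a, p) \bigr] \cdot dp.
  \end{equation}
  Fix $k$, choose $u, v, H$ from the table, and substitute the listed functions of $q$ for $a, b, p$:
  \begin{equation}
    \label{eq:Table}
    \renewcommand{\arraystretch}{1.4}
    \begin{array}{c|ccc|ccc}
      & u & v & H(a,p) & a & b & p
      \\\hline
      \text{right} & \Sd^{k} & \Sd^{k+1} & \Hd^{+}(a,p) & q & f^{+}_{k}(q) & P^{+}_{k}(q)
      \\
      \text{left} & \Sd^{k+1} & \Sd^{k} & -\Hd^{-}(p,a) & f^{-}_{k}(q) & q & P^{-}_{k}(q)
    \end{array}
  \end{equation}
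  The Hamilton--Jacobi equation says that $E$ becomes identically zero.
  The second bracket in Eq.~\eqref{eq:dE} vanishes by the definition of $P^{\pm}_{k}$, and the third by that of $f^{\pm}_{k}$.
  Since $\partial a/\partial q$ is invertible at $q = c_{k}$, the first bracket vanishes there too.
  The vanishing of the third and first brackets at $q = c_{k}$ is precisely Eq.~\eqref{eq:RH} in the right case and Eq.~\eqref{eq:LH} in the left case, with $(q_{k}, q_{k+1}) = (c_{k}, c_{k+1})$.
\end{proof}

\begin{remark}
  The proof in \citep{OhBlLe2011} also rests on the chain rule, but it substitutes before it differentiates.
  This produces two different six-term expansions, each containing a Hessian of $\Sd$ in two terms that must then be canceled.
  Above, the derivatives of $b$ and $p$ are multiplied by zero and are never computed.
  The table also explains the apparent asymmetry of the theorem: both halves need $\partial a/\partial q$ to be invertible, and in the right case this matrix is the identity.
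\end{remark}

\section{Jacobi's Solution and the Jacobian Hypothesis}
\label{sec:Applications}

\subsection{Application to Jacobi's Solution}
Solving Eq.~\eqref{eq:dE} for the second bracket instead of the first gives the discrete Jacobi solution of \citep[Theorem~3.3]{OhBlLe2011}.
To regard the action sum as a function of its end point, one has to choose a family of trajectories.
We take trajectories that issue from a common position.

\begin{proposition}
  Let $\Hd^{+}$ be differentiable, and let $\{(q_{k}(s), p_{k}(s))\}_{k=0}^{N}$ be solutions of Eq.~\eqref{eq:RH} that depend differentiably on $s$ in an open subset of $\R^{n}$.
  Assume that $q_{0}$ is constant and that $s \mapsto q_{k}(s)$ is a diffeomorphism onto an open set for $1 \le k \le N$.
  Define $\Sd^{0} \defeq 0$ and
  \begin{equation}
    \label{eq:Action}
    \Sd^{k}(q_{k}) \defeq \sum_{l=0}^{k-1} \bigl[ p_{l+1} \cdot q_{l+1} - \Hd^{+}(q_{l}, p_{l+1}) \bigr].
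  \end{equation}
  Then, for $0 \le k < N$, we have $p_{k+1} = D\Sd^{k+1}(q_{k+1})$ and
  \begin{equation*}
    \Sd^{k+1}(q_{k+1}) - \Sd^{k}(q_{k}) - D\Sd^{k+1}(q_{k+1}) \cdot q_{k+1} + \Hd^{+}\bigl(q_{k}, D\Sd^{k+1}(q_{k+1})\bigr) = 0.
  \end{equation*}
\end{proposition}

\begin{proof}
  Take $(u, v, H) = (\Sd^{k}, \Sd^{k+1}, \Hd^{+})$ and substitute $(a, b, p) = (q_{k}, q_{k+1}, p_{k+1})$, as functions of $s$.
  Then $E = 0$ by Eq.~\eqref{eq:Action}, and the third term of Eq.~\eqref{eq:dE} vanishes by Eq.~\eqref{eq:RH}.
  The first term vanishes for $k = 0$ because $q_{0}$ is constant, and for $k \ge 1$ by Eq.~\eqref{eq:RH} and the inductive hypothesis $p_{k} = D\Sd^{k}(q_{k})$.
  Since $\partial q_{k+1}/\partial s$ is invertible, the second bracket vanishes.
  This is the first claim, and inserting it into $E = 0$ gives the second.
\end{proof}

\subsection{The Jacobian Hypothesis}
Part~(ii) of Theorem~\ref{thm:DHJ} is false without the invertibility assumption, even for a linear system.

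\begin{example}[Free particles meeting at a focus]
  Let $Q = \R$, $N = 1$, and
  \begin{equation*}
    \Hd^{-}(p_{0}, q_{1}) = \tfrac{1}{2}p_{0}^{2} - p_{0}q_{1},
    \qquad
    \Sd^{0}(q) = -\tfrac{1}{2}q^{2},
    \qquad
    \Sd^{1}(q) = 0.
  \end{equation*}
  Eq.~\eqref{eq:LH} reads $q_{1} = q_{0} + p_{0}$ and $p_{1} = p_{0}$.
  We have $P^{-}_{0}(q) = -q$, and so $f^{-}_{0} \equiv 0$.
  The left-hand side of Eq.~\eqref{eq:LHJ} is $\frac{1}{2}q^{2} - q^{2} + \frac{1}{2}q^{2} = 0$, so the Hamilton--Jacobi equation holds.
  However, the lifted momenta are $p_{0} = -c_{0}$ and $p_{1} = 0$, which violate $p_{1} = p_{0}$ whenever $c_{0} \neq 0$.
\end{example}

\section{Conclusion and Future Work}
Under the hypotheses of the original proof, both halves of the discrete Hamilton--Jacobi theorem follow from Eq.~\eqref{eq:dE}.
The left-hand side and two of the three terms on the right vanish, and the Jacobian hypothesis removes the factor $da$ from the remaining term.
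It would be interesting to see whether the forced and contact theories~\citep{LeLaLo2021, EsSaZa2022} admit a similar reduction.

\appendix

\section{Regularity of the Map $f^{+}_{k}$}
\label{sec:Regularity}
Like \citep{OhBlLe2011}, Section~\ref{sec:Theorem} takes the solution $f^{+}_{k}$ of the implicit equation~\eqref{eq:f+} to be differentiable.
For smooth data, Eq.~\eqref{eq:dE} allows one to go beyond this assumption.
We use the theorem of \citet{Sa1942}: the critical values of a $C^{\infty}$ map from a second countable manifold to $\R^{n}$ form a set of Lebesgue measure zero.
Nothing in the preceding sections depends on this appendix.

\begin{proposition}
  Let $\Hd^{+}$, $\Sd^{k}$, and $\Sd^{k+1}$ be $C^{\infty}$, and let $f^{+}_{k}: \R^{n} \to \R^{n}$ be any map that satisfies Eqs.~\eqref{eq:f+} and \eqref{eq:RHJ}.
  Then
  \begin{equation}
    \label{eq:Goal}
    D\Sd^{k}(q) = D_{1}\Hd^{+}\bigl(q, P^{+}_{k}(q)\bigr)
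  \end{equation}
  for almost every $q$.
  It holds for every $q$ in each of the following cases:
  \begin{enumerate}
  \item[(a)] $f^{+}_{k}$ is continuous;
  \item[(b)] Eq.~\eqref{eq:RH} is equivalent to $(q_{k+1}, p_{k+1}) = F(q_{k}, p_{k})$ for a $C^{\infty}$ diffeomorphism $F$ of $T^{*}\R^{n}$.
  \end{enumerate}
  In case {\rm (b)}, the map $f^{+}_{k}$ is $C^{\infty}$.
\end{proposition}

\begin{proof}
  Define $E$ with $u, v, H$ from the first row of \eqref{eq:Table}.
  The set $Z \defeq \{ E = 0,\ \partial E/\partial a \neq 0 \}$ is a smooth hypersurface in $\R^{3n}$, possibly empty.
  Suppose that Eq.~\eqref{eq:Goal} fails at $q$.
  Then $z = (q, f^{+}_{k}(q), P^{+}_{k}(q))$ lies in $Z$, and Eq.~\eqref{eq:dE} gives $dE = (\partial E/\partial a) \cdot da$ at $z$.
  Hence the projection $Z \to \R^{n}$, $(a, b, p) \mapsto a$, maps $T_{z}Z$ into a hyperplane, and $q$ is one of its critical values.
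  Sard's theorem gives the first claim, and case (a) follows by continuity.

  In case (b), let $\Lambda_{j}$ be the graph of $D\Sd^{j}$.
  By Eq.~\eqref{eq:f+}, we have, for every $q$,
  \begin{equation}
    \label{eq:F}
    F\bigl(q, D_{1}\Hd^{+}(q, P^{+}_{k}(q))\bigr) = \bigl(f^{+}_{k}(q), P^{+}_{k}(q)\bigr) \in \Lambda_{k+1}.
  \end{equation}
  By the first claim, $F$ maps a dense subset of $\Lambda_{k}$, and hence all of $\Lambda_{k}$, into the closed set $\Lambda_{k+1}$.
  Thus $F(\Lambda_{k})$ is an $n$-dimensional submanifold of the connected $n$-manifold $\Lambda_{k+1}$ and is also a closed subset, so $F(\Lambda_{k}) = \Lambda_{k+1}$.
  Since $F$ is injective, its argument in Eq.~\eqref{eq:F} lies in $\Lambda_{k}$ for every $q$, which is Eq.~\eqref{eq:Goal}.
  Finally, $f^{+}_{k}(q)$ is the first component of $F(q, D\Sd^{k}(q))$, and is therefore smooth.
\end{proof}

\end{document}
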